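# Asymptotically Optimal Confidence Bounds for Password Guessing Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\lambda_G$ be the probability that an attacker who knows the password distribution cracks a random password in $G$ guesses. Blocki and Liu used linear programming to bound $\lambda_G$ from $N$ independent samples, with no assumption on the distribution. Their theorem does not say how wide the resulting interval is, or whether a narrower one exists. We give a linear program whose bounds hold for all $G$ at once, and we prove that they are asymptotically optimal, including the leading constant. As $G\to\infty$, uniformly in $N$, their worst-case width is $1+o(1)$ times the least width of any valid interval. That width is $(\kappa+o(1))\sqrt{G/(N\ln G)}$ when $G\ll N\ln G$, for a constant $0.39<\kappa<1.66$ which we characterize. When $G/(N\ln G)$ tends to a positive limit, the width converges to the value of a Fourier extremal problem. For $G=O(N\ln G)$, each endpoint is also locally optimal at every distribution, up to a vanishing fraction of the worst-case width.

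## I. Introduction

Consider an organization deciding how expensive its password hash should be. The answer depends on how many accounts fall to $G$ guesses, and a cautious analysis assumes that the attacker tries the $G$ most likely passwords. The organization does not know their total probability $\lambda_G$. It has only a sample of $N$ passwords, most of which may appear once.

Blocki and Liu [1] showed that such a sample supports rigorous conclusions. Their main theorem states that two linear programs, built from the lowest few frequency counts, bound $\lambda_G$ from above and below with high probability. They combine these with bounds from the empirical distribution and from a held-out sample. On real datasets a substantial gap remains for large $G$, and they pose its reduction as a problem.

Part of any such gap is forced, because different guessing curves can produce nearly identical samples. We ask three questions. How large is the forced part? Can one efficient procedure reach it for every budget $G$? Can it do so at each distribution, as well as in the worst case?

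### A. Our Contributions

Write $\alpha=G/(N\ln G)$.

**One Linear Program.** Our feasible region uses every frequency count and depends only on the sample and the failure probability $\delta$. With probability $1-\delta$ it bounds the whole curve (Theorem 2). For fixed $\delta$ the bounds are always within $O(\sqrt{G/(N\ln eG)})$ of each other (Theorem 3).

**The Exact Width.** Our main result, Theorem 4, determines the least worst-case width of a valid interval up to a factor $1+o(1)$ and shows that our program attains it. The result covers every relation between $N$ and $G\to\infty$, and the support may be infinite. The proof shows that the sample reveals the distribution of $\sqrt{Np_i}$ up to the Fourier frequency $2\sqrt{\ln G}$, and in the worst case no further.

**Optimality at Every Distribution.** Theorem 5 shows that, for bounded $\alpha$, no valid method improves either endpoint by a fixed fraction of $\sqrt\alpha$ throughout a small neighborhood of any distribution.

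These optimality statements are asymptotic. We report no experiments and do not claim a narrower interval on any particular dataset.

### B. Related Work

**Guessing Curves:** Bonneau [2] estimated guessing statistics from a large frequency corpus. Liu, Blocki and Bai [3] gave confidence bounds for attackers who use a specified cracking model. The closest work is [1]. We retain its plan of optimizing $\lambda_G$ over histograms on a geometric mesh, rounding down for one bound and up for the other.

**Estimating Histograms:** Linear programming for unseen elements goes back to Efron and Thisted [4] and was analyzed by Valiant and Valiant [5], [6]. Han, Jiao and Weissman [7] showed that the sorted $\ell_1$ risk on $k$ symbols has order $\sqrt{k/(N\ln N)}$, plus a term $\min\{\sqrt{k/N},N^{-1/3}\}$ up to factors $N^{o(1)}$. This controls the guessing curve in terms of the alphabet size, which for passwords far exceeds $G$.

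**Support Size Testing:** The distance to having support size at most $G$ is $1-\lambda_G$. Ferreira Pinto Jr. and Harms [8] tested whether it is zero or at least $\varepsilon$ with nearly optimal sample size. Wang [9] obtained the optimal order $G/(\varepsilon\log G)$; see also [10]. Reference [8] asks for a tolerant test without a support assumption. Theorem 3 gives one as a by-product, but our concern is the leading constant and local optimality.

**Nonsmooth Functionals:** Priors with matching Fourier coefficients or moments were used by Lepski, Nemirovski and Spokoiny [11], Cai and Low [12], and Wu and Yang [13]. Cai and Low used Hermite polynomials to obtain a sharp risk, involving Bernstein's constant, for the $\ell_1$ norm of bounded normal means. Comparing minimax error with a modulus of continuity is an idea of Donoho and Liu [14], developed for Poisson mixtures by Polyanskiy and Wu [15]. We use all of these ideas. We know of no earlier determination of the leading constant for $\lambda_G$.

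## II. Attack Model and Notation

### A. Notation

A distribution $\mathcal P$ on a countably infinite password space has probabilities $p_1\ge p_2\ge\cdots$, and $\lambda_G=\lambda_G(\mathcal P)=\sum_{i\le G}p_i$. In a sample $S\leftarrow\mathcal P^N$, password $i$ appears $f_i$ times, and $F_j$ passwords appear exactly $j$ times. We write $\mathsf{poi}_j(x)=e^{-x}x^j/j!$, and $\delta_z$ for a unit mass at $z$. The letter $C$ denotes constants.

A *profile* is a probability measure $m$ on $[0,\infty)$. The profile of $\mathcal P$ is $m_{\mathcal P}=\sum_ip_i\delta_{Np_i}$. Define
$$R_m(x)=\int(1-x/z)_+\,dm(z),\qquad \Lambda_G(m)=\inf_{x>0}\{Gx/N+R_m(x)\},$$
where the integrand is $0$ at $z=0$. The standard formula $\lambda_G=\inf_{\tau>0}\{G\tau+\sum_i(p_i-\tau)_+\}$ (cf. [16]) gives $\Lambda_G(m_{\mathcal P})=\lambda_G$.

Let $\mathcal S$ be the space of real Schwartz functions whose Fourier transform has compact support in $(-1,1)$. Two finite measures on $\mathbb R$ are *matched* if their Fourier transforms agree on $[-1,1]$. Equivalently, they give the same integral to every member of $\mathcal S$. Random variables are matched if their laws are.

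Fix an even $K\in\mathcal S$ with $0\le K\le K(0)$, $\int K=1$, and transform supported in $(-\frac12,\frac12)$. A multiple of the squared transform of a narrow even nonnegative bump will do. Put $\chi=K/K(0)$.

### B. Attacker Model

The attacker knows $\mathcal P$ and succeeds with probability $\lambda_G$. The defender sees only $S$. A possibly randomized upper bound, lower bound or interval for $\lambda_G$ is *valid* if it is correct with probability at least $1-\delta$ under every $\mathcal P$. Let $\mathsf{opt}(N,G)$ be the infimum of the numbers $\omega$ for which some valid interval always has length at most $\omega$. It is nonincreasing in $N$.

## III. Theoretical Upper/Lower Bounds

We use one standard concentration inequality.

**Theorem 1 (McDiarmid [17]).** *If a function $f$ of $N$ independent variables changes by at most $c$ when one variable changes, then $\Pr[f\ge\mathbb Ef+s]\le\exp(-2s^2/(Nc^2))$ for $s\geq 0$.*

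### A. Upper and Lower Bounds from One Linear Program

Our statistic is the fraction of the sample that remains after deleting up to $k$ copies of each password:
$$\hat A_k=\frac1N\sum_j(j-k)_+F_j,\qquad k\ge1.$$
Its counterpart for a profile is $A_k(m)=\int a_k\,dm$, where $a_k(0)=0$ and
$$a_k(z)=\frac{\mathbb E(\mathrm{Poi}(z)-k)_+}{z}=\int_0^\infty(1-x/z)_+\,\mathsf{poi}_{k-1}(x)\,dx. \tag{1}$$
To check the second equality, multiply by $z$. Both sides then vanish at $0$ together with their first derivatives, and both have second derivative $\mathsf{poi}_{k-1}(z)$.

Set $\epsilon=(5+\sqrt{\ln(1/\delta)/2})/\sqrt N$. The mesh $X$ consists of $0$ and the points $N(1+N^{-1/2})^{-j}$, $j=0,1,\dots$, ending with the first that is at most $N^{-1/2}$.

> **Linear Programming Task 1**
>
> **Variables:** $m(z)\ge0$ for $z\in X$.
>
> **Constraints:**
> 1. $\sum_z m(z)=1$.
> 2. $\left|\sum_z a_k(z)m(z)-\hat A_k\right|\le\epsilon$ for $1\le k\le N$.
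>
> **Output:** $L_G=\min_m\Lambda_G(m)$ and $U_G=\max_m\Lambda_G(m)$. If there is no feasible point, output $L_G=U_G=0$.

For $m$ supported on $X$, the infimum defining $\Lambda_G(m)$ is attained on $X$, with $x=0$ read as a limit. Thus $\Lambda_G$ is a minimum of $|X|=O(\sqrt N\log 2N)$ linear functions. Computing $U_G$ takes one linear program and computing $L_G$ takes $|X|$.

Call two profiles *close* if $|A_k(m_1)-A_k(m_2)|\le2\epsilon$ for all $k\ge1$. Any two feasible points are close: for $k>N$ we have $0\le A_k(m)\le A_N(m)\le\epsilon$, since $\hat A_N=0$. Let $\underline\lambda_G(\mathcal P)$ and $\overline\lambda_G(\mathcal P)$ be the infimum and supremum of $\Lambda_G$ over profiles close to $m_{\mathcal P}$.

**Lemma 1.** *With probability at least $1-\delta$, $\sup_{k\ge1}|\hat A_k-A_k(m_{\mathcal P})|\le\epsilon-N^{-1/2}$.*

The proof is in Appendix A.

**Theorem 2.** *For every $\mathcal P$, with probability at least $1-\delta$, all $G\ge1$ satisfy*
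$$\underline\lambda_G(\mathcal P)\le L_G\le\lambda_G\le U_G\le\overline\lambda_G(\mathcal P).$$

*Proof.* Assume the event of Lemma 1. Round the atoms of $m_{\mathcal P}$ down to the mesh to get $m^-$, and up to get $m^+$. Then $R_{m^-}\le R_{m_{\mathcal P}}\le R_{m^+}$, so $\Lambda_G(m^-)\le\lambda_G\le\Lambda_G(m^+)$.

Between consecutive positive mesh points, $(1-x/z)_+$ varies with $z$ by at most $N^{-1/2}$. Between $0$ and the least positive mesh point, (1) gives $0\le a_k(z)\le N^{-1/2}$. So rounding changes each $A_k$ by at most $N^{-1/2}$, and both $m^\pm$ are feasible. This proves the inner inequalities. Every feasible point is close to $m_{\mathcal P}$, which proves the outer ones. ∎

### B. Bounding the Width

Sampling noise has roughly constant size in the coordinate $\sqrt z$. Fix $t\ge1$ and represent a profile $m$ by the symmetric law $\mu$ of $\pm2t\sqrt z$. For any symmetric measure $\mu$ of mass at most one, put
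$$r_\mu(u)=1-\int\min(1,u/w^2)\,d\mu(w),\qquad\Gamma_\beta(\mu)=\inf_{u>0}\{\beta u+r_\mu(u)\},$$
with integrand $1$ at $w=0$. For a profile, $r_\mu(u)=R_m(u/4t^2)$. Hence
$$\Lambda_G(m)=\Gamma_\beta(\mu),\qquad\text{where }\beta=\frac{G}{4t^2N}.$$
For two profiles $m_1,m_2$ we write $r_i=r_{\mu_i}$ and $B_i(u)=\beta u+r_i(u)$, extended continuously to $u=0$. The functions $B_i$ are convex.

The next lemma says that close profiles nearly agree at low frequencies, at every location $w_0$. Its proof is in Appendix A.

**Lemma 2.** *Let $\xi=t^4e^{t^2/2}\epsilon$. If $m_1,m_2$ are close, $\varphi\in\mathcal S$ and $w_0\ge0$, then*
$$\left|\int_{\mathbb R}(r_1-r_2)\big((w_0+s)^2\big)\,|w_0+s|\,\varphi(s)\,ds\right|\le C_\varphi(1+w_0)\,\xi .$$

**Theorem 3.** *There is an absolute constant $C$ such that every sample and every $G\ge1$ satisfy*
$$U_G-L_G\le C\left(\sqrt{\frac G{N\ln(eG)}}+G^{1/4}\sqrt{\frac{\ln(2/\delta)}N}\right).$$

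*Proof.* Let $m_1,m_2$ be close and let $u_0\ge0$ minimize $B_2$. Since $B_2(0)\le1$, we have $\beta u_0\le1$. Monotonicity of $r_2$ to the right of $u_0$, and convexity to its left, give
$$B_2(u)-B_2(u_0)\le\beta(u-u_0)_++(1-u/u_0)_+ ,$$
where the last term is absent if $u_0=0$.

Take $a\ge1$ and $c=u_0+a$. Let $s$ have density proportional to $|\sqrt c+s|K(s)$, and let $V=(\sqrt c+s)^2$. The normalizing integral is at least $\sqrt c$. Therefore $\mathbb E(V-c)^4\le Cc^2$, and Lemma 2 gives $|\mathbb E(B_1-B_2)(V)|\le C\xi$. For $u<u_0$ we have $1-u/u_0\le(c-u)/c\le(c-u)^4/(ca^3)$. Since $\min B_1\le\mathbb EB_1(V)$,
$$\Lambda_G(m_1)-\Lambda_G(m_2)\le C\left(\xi+\beta a+\beta\sqrt c+c/a^3\right). \tag{2}$$
If $\beta\le1$, take $a=\beta^{-1/2}$. Then $c\le2/\beta$, and the bound is $C(\xi+\sqrt\beta)$. For $\beta>1$ that bound is trivial. Finally choose $t^2=\max\{1,\frac14\ln G\}$. ∎

### C. The Exact Worst-Case Width

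Two extremal problems describe what the low frequencies leave undetermined. For $a>0$, let
$$\Omega(a)=\sup\{\Gamma_{a/4}(\mu_1)-\Gamma_{a/4}(\mu_2)\},$$
over matched symmetric measures of mass at most one. Next let
$$T_\theta(Z)=\inf_{s\in\mathbb R}\{\theta s+\mathbb E(Z-s)_+\}$$
be the contribution of the top $\theta$ fraction of $Z$ to its mean. Define
$$\kappa=\sup\frac{T_\theta(Z_1)-T_\theta(Z_2)}{\sqrt\theta},$$
over $\theta\in(0,1]$ and matched random variables with all moments finite.

**Lemma 3.** $0.39<\kappa<1.66$.

Let $\mathsf{wid}(N,G)=\sup_S(U_G-L_G)$. By Theorem 2, $\mathsf{opt}\le\mathsf{wid}$.

**Theorem 4 (Main Theorem).** *Fix $\delta\in(0,\frac12)$. Along any sequence of pairs $(N,G)$ with $G\to\infty$:*

1. *If $\alpha\to0$, both $\mathsf{opt}$ and $\mathsf{wid}$ equal $(\kappa+o(1))\sqrt\alpha$.*
2. *If $\alpha\to a\in(0,\infty)$, both tend to $\Omega(a)$, which is positive.*
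3. *If $\alpha\to\infty$, both tend to $1$.*

*Consequently*
$$\lim_{G\to\infty}\ \sup_{N\ge1}\ \frac{\mathsf{wid}(N,G)}{\mathsf{opt}(N,G)}=1 .$$
*For all $N,G\ge1$, both quantities have order $\min\{1,\sqrt{G/(N\ln eG)}\}$, with constants depending only on $\delta$.*

Appendices B–E prove the theorem, and Appendix F proves Lemma 3. For the upper bounds, Lemma 2 forces any limit of close pairs to be matched. For the lower bounds, a matched pair is turned into two priors whose samples cannot be told apart. Both arguments have their cutoff at $t^2\sim\ln G$, so the constants agree.

**Comparison with [1].** The programs of [1] read only $F_1,\dots,F_{i'+1}$, with $i'=4$ in the experiments. Fix $i'$, let $G\to\infty$ with $N\ge G\ln^2G$, and let $\mathcal P$ be uniform on $2G$ passwords. With probability tending to one these counts all vanish. They also vanish for the uniform distribution on $G$ passwords, so that upper bound must be at least $1$. The other upper bound of [1] is at least the empirical top-$G$ mass. This exceeds $\lambda_G=\frac12$ by $\frac1{2N}\sum_{i\le2G}|f_i-\operatorname{median}(f)|$, which has order $\sqrt{G/N}$. Our interval is narrower by a factor of order at least $\sqrt{\ln G}$.

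### D. Optimality at Every Distribution

A worst-case result leaves room for a method that does better on the distribution at hand. Theorem 2 confines our endpoints to $[\underline\lambda_G(\mathcal P),\overline\lambda_G(\mathcal P)]$. The next theorem shows that these limits are unavoidable, in the local minimax sense of Hájek [18].

Call $\mathcal P'$ a *$\gamma$-neighbor* of $\mathcal P$ if
$$|\lambda_{G'}(\mathcal P')-\lambda_{G'}(\mathcal P)|\le\gamma\sqrt\alpha\qquad\text{for all }G'\le G/\gamma .$$

**Theorem 5.** *Fix $\delta\in(0,\frac12)$ and $\gamma\in(0,1)$. There is $G_0$ such that the following holds for all $G\ge G_0$, all $N$ with $\alpha\le1/\gamma$, and all $\mathcal P$. Every valid upper bound $U'$ satisfies*
$$\Pr_{S\leftarrow(\mathcal P')^N}\left[U'\ge\overline\lambda_G(\mathcal P)-\gamma\sqrt\alpha\right]\ge1-\delta-\gamma$$
*for some $\gamma$-neighbor $\mathcal P'$ of $\mathcal P$. Likewise, every valid lower bound is at most $\underline\lambda_G(\mathcal P)+\gamma\sqrt\alpha$, with the same probability, at some $\gamma$-neighbor.*

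The competing bound may be designed with $\mathcal P$ in mind and may use the passwords themselves. The error $\gamma\sqrt\alpha$ is small relative to the worst-case width, though it need not be small relative to the width at $\mathcal P$. The proof is in Appendix E.

## IV. Applications to Password Policies

**Tuning Hash Costs.** Raising the cost of a guess reduces the attacker's budget from $G$ to some $G'<G$. On the event of Theorem 2,
$$L_G-U_{G'}\le\lambda_G-\lambda_{G'}\le U_G-L_{G'}$$
for all pairs of budgets. The defender may therefore choose the pair after seeing the data.

**Choosing a Sample Size.** By Theorem 4, as $G\to\infty$ and $\omega\to0$, guaranteeing width $\omega$ takes
$$N=(\kappa^2+o(1))\frac{G}{\omega^2\ln G}$$
samples. No valid method needs asymptotically fewer. Our program reads only the frequency list, so it needs no plaintext passwords.

## V. Conclusion

One linear program bounds the entire guessing curve, with asymptotically minimal worst-case width at every large budget and locally optimal endpoints. We have not found a closed form for $\kappa$ or $\Omega$, and the compactness arguments give no rate of convergence. It also remains to measure the program on real datasets. There it can be intersected with the bounds of [1] by adding the failure probabilities.

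## References

[1] J. Blocki and P. Liu, "Towards a rigorous statistical analysis of empirical password datasets," IEEE S&P, 2023; arXiv:2105.14170.

[2] J. Bonneau, "The science of guessing: Analyzing an anonymized corpus of 70 million passwords," IEEE S&P, 2012.

[3] P. Liu, J. Blocki and W. Bai, "Confident Monte Carlo: Rigorous analysis of guessing curves for probabilistic password models," IEEE S&P, 2023.

[4] B. Efron and R. Thisted, "Estimating the number of unseen species: How many words did Shakespeare know?" *Biometrika*, 1976.

[5] G. Valiant and P. Valiant, "Estimating the unseen: Improved estimators for entropy and other properties," *J. ACM*, 2017.

[6] G. Valiant and P. Valiant, "Instance optimal learning of discrete distributions," STOC, 2016.

[7] Y. Han, J. Jiao and T. Weissman, "Local moment matching," COLT, 2018; arXiv:1802.08405.

[8] R. Ferreira Pinto Jr. and N. Harms, "Testing support size more efficiently than learning histograms," *TheoretiCS*, 2026; arXiv:2410.18915.

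[9] Q. Wang, "Optimal support size testing," arXiv:2610.18723, 2026.

[10] J. Bao, M. Gao and P. Yao, "Optimal quantum junta testing," arXiv:2609.37926, 2026.

[11] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, 1999.

[12] T. Cai and M. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[13] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.

[14] D. Donoho and R. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, 1991.

[15] Y. Polyanskiy and Y. Wu, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

[16] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, 2000.

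[17] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

[18] J. Hájek, "Local asymptotic minimax and admissibility in estimation," Sixth Berkeley Symposium, 1972.

[19] S. N. Bernstein, "Sur la meilleure approximation de $|x|^p$ par des polynômes de degrés très élevés," *Izv. Akad. Nauk SSSR*, 1938.

[20] R. S. Varga and A. J. Carpenter, "On a conjecture of S. Bernstein in approximation theory," *Math. USSR-Sbornik*, 1987.

## Appendix A. Missing Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Extend $S$ to an infinite sample. Let $X_i$ be the counts among its first $M$ terms, where $M\sim\mathrm{Poi}(N)$ is independent. The $X_i$ are independent $\mathrm{Poi}(Np_i)$ variables. For every $k$, the sums $\sum_i(f_i-k)_+$ and $\sum_i(X_i-k)_+$ differ by at most $|M-N|$, whose mean is at most $\sqrt N$.

Take independent copies $X_i'$, and let $I_i$ be the interval between $X_i$ and $X_i'$. With independent uniform signs $\varsigma_i$, symmetrization gives
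$$\mathbb E\sup_k\Big|\sum_i(X_i-k)_+-NA_k(m_{\mathcal P})\Big|\le\mathbb E\sup_k\Big|\sum_i\varsigma_i\,|I_i\cap(k,\infty)|\Big| .$$
Let $V_i$ be uniform on $I_i$. By Jensen's inequality we may replace $|I_i\cap(k,\infty)|$ by $|I_i|\mathbf 1\{V_i>k\}$. Given the $I_i$ and $V_i$, the resulting sums are partial sums of $\varsigma_i|I_i|$ in decreasing order of $V_i$. Doob's inequality bounds the expectation by $2(\mathbb E\sum_i|I_i|^2)^{1/2}=2\sqrt{2N}$.

Hence $\mathbb E\sup_k|\hat A_k-A_k(m_{\mathcal P})|\le4/\sqrt N$. Replacing one sample changes this supremum by at most $1/N$, so Theorem 1 finishes the proof. ∎

**A Hermite expansion.** Let $h_n$ be the orthonormal Hermite functions. They are eigenfunctions of $\mathcal H=-d^2/dv^2+v^2$ with eigenvalues $2n+1$, and
$$h_{2j}(0)^2=\pi^{-1/2}\binom{2j}j4^{-j}\asymp(j+1)^{-1/2}.$$
In the generating function $e^{2vy-y^2}=\sum_nH_n(v)y^n/n!$, put $y=i\sqrt x$ and take real parts. Since $H_{2j}(0)=(-1)^j(2j)!/j!$, we obtain
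$$e^{-v^2/2}\cos(2v\sqrt x)=\sum_{j\ge0}\mathsf{poi}_j(x)\frac{h_{2j}(v)}{h_{2j}(0)}. \tag{3}$$
The series also converges in $L^2(dv)$.

**Proof of Lemma 2.** Write $\varphi(s)=\int f(v)e^{ivs}dv$ with $f\in C_c^\infty(-1,1)$. Put $y_0=w_0/2t$ and $Y=1+y_0$, and define
$$\phi(x)=\varphi(2t\sqrt x-w_0)+\varphi(-2t\sqrt x-w_0).$$
The integral to be bounded equals $2t^2\int_0^\infty(R_{m_1}-R_{m_2})\phi\,dx$. Moreover
$$\phi(x)=\int q(v)e^{-v^2/2}\cos(2v\sqrt x)\,dv,\qquad q(v)=e^{-2ivy_0}q_0(v),\quad q_0(v)=\tfrac2tf(v/t)e^{v^2/2}.$$
By (3), $\phi=\sum_jc_j\mathsf{poi}_j$ with $c_j=\langle q,h_{2j}\rangle/h_{2j}(0)$.

Direct differentiation gives
$$(\mathcal H-4y_0^2)q=e^{-2ivy_0}(-q_0''+4iy_0q_0'+v^2q_0).$$
As $q_0$ is supported in $[-t,t]$, it follows that
$$Y\|q\|_2+\|(\mathcal H-4y_0^2)q\|_2\le C_\varphi Yt^{3/2}e^{t^2/2}.$$
Let $e_j=4j+1-4y_0^2$. Bessel's inequality and Cauchy–Schwarz yield
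$$\sum_j|c_j|\le C_\varphi Yt^{3/2}e^{t^2/2}\Big(\sum_j\frac{\sqrt{j+1}}{Y^2+e_j^2}\Big)^{1/2}.$$
The last sum is bounded by an absolute constant, because $\sqrt{j+1}\le Y+|e_j|^{1/2}$ and the $e_j$ have spacing $4$.

By (1) and closeness, $|\int(R_{m_1}-R_{m_2})\mathsf{poi}_j|\le2\epsilon$ for every $j\ge0$. Summing against the $c_j$ proves the lemma. ∎

## Appendix B. Indistinguishable Distributions

In Appendices B–D we fix $\delta$ and work along a sequence with $G\to\infty$ and $\alpha$ bounded, so that $N\to\infty$. We take
$$t^2=\ln G-12\ln\ln G,\qquad\text{which gives}\quad\beta\sim\alpha/4,\quad\xi=o(\sqrt\alpha).$$

A password of probability $p$ has *weight* $4t^2Np$. For any summable list of weights $u_j$, put $r(u)=\sum_j(u_j-u)_+/(4t^2N)$. This agrees with $r_\mu$ for the weights of a distribution. In general, the distribution obtained by normalizing the list has
$$\lambda_{G'}=\frac1{r(0)}\inf_{u>0}\Big\{\frac{G'}{G}\beta u+r(u)\Big\}. \tag{4}$$

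Two random distributions are *indistinguishable* if the marginal laws of their $N$-samples have total variation distance tending to zero.

**Lemma 4.** *Let $Z_1,Z_2$ be fixed variables with all moments finite, whose characteristic functions agree on $[-\rho,\rho]$ for some $\rho>1$. There are variables $Z_i'$ with $\mathbb E(Z_i'-Z_i)^2\to0$ and the following property. Let $w_0\ge0$, $n=O(G)$ and a deterministic list of background weights vary along the sequence. Append $n$ independent copies of $(w_0+Z_i')^2$ and normalize, obtaining $\mathcal Q_i$. If both lists have $r(0)\to1$ in probability, then $\mathcal Q_1,\mathcal Q_2$ are indistinguishable.*

*Proof.* Put $\zeta=(\rho-1)/5$, $D=G^\zeta$, $c=\sqrt\rho/2t$ and $y_0=cw_0$. With probability $G^{-3\zeta}$ let $cZ_i'$ be uniform on $[-2D,2D]$, and otherwise let $Z_i'=Z_i$. Then $\mathbb E(Z_i'-Z_i)^2=O(t^2G^{-\zeta})\to0$.

Give a password of weight $u$ an independent $\mathrm{Poi}(c^2u)$ count. Let $q^{(i)}$ be the law of the count of one appended password, and let $d_j=q_j^{(1)}-q_j^{(2)}$. Its Poisson mean is $x_i=(y_0+cZ_i')^2$. The expectations of $\cos(2v\sqrt{x_i})$ agree for $|v|\le t\sqrt\rho$. Thus (3) and Bessel's inequality give
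$$\sum_j\sqrt{j+1}\,d_j^2\le C\int_{|v|>t\sqrt\rho}e^{-v^2}dv\le G^{-\rho+o(1)}.$$

Let $J=\{j:|\sqrt j-y_0|\le D\}$. Stirling's formula and $\ln(1+x)\ge x-x^2/2$ give $\mathsf{poi}_j(y^2)\ge1/(C\sqrt{j+1})$ for $y\in[\sqrt j,\sqrt j+1]$. The uniform component therefore ensures
$$q_j^{(i)}\ge\frac{G^{-4\zeta}}{C\sqrt{j+1}}\qquad(j\in J).$$

Outside $J$ we use the Chernoff bound $\Pr[|\sqrt{\mathrm{Poi}(x)}-\sqrt x|>s]\le2e^{-s^2}$. The uniform component cancels in $d_j$, so
$$\sum_{j\notin J}|d_j|\le\sum_{i=1}^2\left(\Pr[c|Z_i|>D/2]+2e^{-D^2/4}\right)=o(1/G).$$
Consequently
$$\sum_j\Big(\sqrt{q_j^{(1)}}-\sqrt{q_j^{(2)}}\Big)^2\le\sum_{j\in J}\frac{d_j^2}{q_j^{(1)}}+\sum_{j\notin J}|d_j|\le G^{4\zeta-\rho+o(1)}+o(1/G)=o(1/G).$$

Squared Hellinger distance is subadditive over independent coordinates, and the background counts have a common law. So the laws of the two count vectors have total variation distance $o(1)$.

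Given the weights, the total count is Poisson with mean $\rho Nr(0)$. It therefore exceeds $N$ with probability tending to one. On that event, ordering the observations at random and keeping the first $N$ gives an $N$-sample from $\mathcal Q_i$. ∎

In the constructions below, $\eta>0$ is a small parameter fixed along the sequence. We write $e_\eta$ for an error that, for any prescribed tolerance and all small enough $\eta$, is within the tolerance with probability tending to one.

## Appendix C. Missing Proofs for $\alpha\to a>0$

The functional $\Gamma_\beta(\mu)$ is jointly continuous in $\beta>0$ and in $\mu$ under vague convergence. Indeed, $\min(1,u/w^2)$ vanishes as $|w|\to\infty$, so the monotone functions $r_\mu$ converge locally uniformly on $(0,\infty)$. For small $u_1>0$, restricting the infimum to $[u_1,2/\beta]$ changes it by at most $\beta u_1$.

**Lemma 5.** *Let $\alpha\to a\in(0,\infty)$ and let $m_1,m_2$ be close. Along a subsequence their symmetric laws converge vaguely to matched measures $\mu_1,\mu_2$, and $\Lambda_G(m_i)\to\Gamma_{a/4}(\mu_i)$.*

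*Proof.* Compactness and the continuity just noted give everything except matching. By symmetry it suffices to test even $\varphi\in\mathcal S$.

The operator $\frac1{2w}\frac d{dw}$ preserves the even members of $\mathcal S$. To see this, note that the transform of $\varphi'/w$ is a multiple of the compactly supported primitive of the odd function $v\hat\varphi(v)$. Hence $f(u)=u\varphi(\sqrt u)$ satisfies $f''(w^2)=\varphi_1(w)$ for some $\varphi_1\in\mathcal S$. Taylor's formula gives
$$\int_0^\infty(1-u/w^2)_+f''(u)\,du=\varphi(w)-\varphi(0).$$
So the integrals of $\varphi$ against the two symmetric laws differ by $\int(r_1-r_2)(w^2)|w|\varphi_1(w)\,dw$. This tends to zero by Lemma 2. ∎

**Lemma 6.** *Let $\alpha\to a\in(0,\infty)$. Suppose the symmetric laws of $\mathcal P$ converge vaguely to $\mu_1$, and let $\mu_2$ be symmetric and matched with $\mu_1$. For each $\gamma>0$ there are indistinguishable $\mathcal Q_1,\mathcal Q_2$ such that, with probability tending to one, $\mathcal Q_1$ is a $\gamma$-neighbor of $\mathcal P$ and $|\lambda_G(\mathcal Q_2)-\Gamma_{a/4}(\mu_2)|\le\gamma$.*

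*Proof.* The measures have the same mass $M$. If $M=0$, take $\mathcal Q_1=\mathcal Q_2=\mathcal P$. Otherwise choose a continuity point $A$ of $\mu_1$ with $M'=\mu_1([-A,A])>\max\{0,M-\eta\}$. Apply three operations to both measures.

1. Multiply by $\chi(\eta w)$. All moments become finite, and the transforms agree on $[-1+\eta,1-\eta]$.
2. Push forward by $w\mapsto(1-2\eta)w$. The transforms now agree on $[-\rho,\rho]$, where $\rho=(1-\eta)/(1-2\eta)>1$.
3. Move mass at $w'$ to $w\in\eta(\mathbb Z+\frac12)$ with probability $K((w-w')/\eta)$.

Poisson summation gives
$$\sum_wK\Big(\frac{w-w'}\eta\Big)e^{ivw}=e^{ivw'}\int K(s)e^{iv\eta s}ds\qquad(|\eta v|\le1).$$
So the third step preserves total mass and the agreement of transforms. It preserves finiteness of moments because $K$ is Schwartz.

Rescale the resulting measures to have mass $M'$, and call them $\nu_1,\nu_2$. They are symmetric, they vanish near $0$, and they converge weakly to $\mu_1,\mu_2$ as $\eta\to0$.

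Choose $H\ge\max_i\int w^{-2}d\nu_i$. Let $Z_i$ have law $\nu_i(dw)/(Hw^2)$, completed by an atom at $0$. The two characteristic functions have the same value and first derivative at $0$, and their second derivatives agree on $[-\rho,\rho]$. So they agree on $[-\rho,\rho]$.

Apply Lemma 4 with $w_0=0$ and $n=\lfloor4t^2NH\rfloor$. As background, keep the passwords of $\mathcal P$ with weight above $A^2$. By the law of large numbers, the appended passwords contribute $\int(1-u/w^2)_+d\nu_i+o(1)$ to $r(u)$, uniformly and in probability. In particular $r(0)\to(1-M')+M'=1$, as Lemma 4 requires.

The removed passwords contribute $\int_{[-A,A]}(1-u/w^2)_+d\mu_1+o(1)$. For each fixed $u_1>0$, the $i$th list therefore satisfies
$$r(u)=r_{\mathcal P}(u)+r_{\mu_i}(u)-r_{\mu_1}(u)+e_\eta\qquad\text{uniformly for }u\ge u_1.$$
Uniformity holds because each contribution is monotone and its limit is continuous and vanishes at infinity. For $G'\le G/\gamma$, restricting the infimum in (4) to $u\ge u_1$ changes it by at most $\beta u_1/\gamma$. Choosing $u_1$ and then $\eta$ small proves both claims. ∎

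## Appendix D. Missing Proofs for $\alpha\to0$

Let $\alpha\to0$, let $m_1,m_2$ be close, and put $\Delta=\Lambda_G(m_1)-\Lambda_G(m_2)$. Let $u_0$ minimize $B_2$, and pass to a subsequence with $\beta u_0\to\theta\in[0,1]$.

If $\theta=0$, then
$$\Delta\le o(\sqrt\alpha). \tag{5}$$
Indeed, take $a=\gamma\beta^{-1/2}$ in (2). Then $\beta c\to0$, and the bound is $C(\gamma+o(1))\sqrt\beta$ for every fixed $\gamma>0$.

Now suppose $\theta>0$. Put $w_0=\sqrt{u_0}\sim2\sqrt{\theta/\alpha}$, and magnify the functions near $u_0$:
$$\tilde b_i(s)=\frac{w_0}2\big(B_i(u_0+2w_0s)-B_2(u_0)\big),\qquad s\ge-w_0/2 .$$

**Lemma 7.** *Along a subsequence, $\tilde b_i\to b_i$ locally uniformly. The limits are convex with slopes in $[\theta-1,\theta]$, and $b_2\ge0=b_2(0)$. The measures $\sigma_i=b_i''$ are matched, and*
$$\Delta\le\sqrt{\alpha/\theta}\,(\inf b_1+o(1)). \tag{6}$$
*With $\sigma_i^\eta=\chi(\eta\,\cdot)\sigma_i$, the functions*
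$$\psi_\eta(s)=\int(v-s)_+\,d(\sigma_1^\eta-\sigma_2^\eta)(v)$$
*vanish at $\pm\infty$ and converge uniformly to $\psi=b_1-b_2$ as $\eta\to0$.*

*Proof.* Since $-1/u\le r_i'(u)\le0$, the slope of $\tilde b_i$ lies in $[\beta u_0-u_0/u,\ \beta u_0]$, where $u=u_0+2w_0s$. Also $|r_i(u)-r_i(u_0)|\le|u-u_0|/u_0$ and $\beta\le1/u_0$. The changes in $\beta u$ and $r_i(u)$ have opposite signs, so $|\tilde b_i(s)-\tilde b_i(0)|\le|s|$.

As $w_0\xi\to0$, Lemma 2 gives
$$\int(\tilde b_1-\tilde b_2)\Big(s+\frac{s^2}{2w_0}\Big)\Big|1+\frac s{w_0}\Big|\varphi(s)\,ds\to0\qquad(\varphi\in\mathcal S).$$
Taking $\varphi=K$ and using $\tilde b_2(0)=0$ shows that $\tilde b_1(0)$ is bounded. Arzelà–Ascoli provides the limits, and dominated convergence gives $\int\psi\varphi=0$ for all $\varphi\in\mathcal S$. Applying this to $\varphi''$ shows that $\sigma_1,\sigma_2$ are matched. The identity $\Delta=(2/w_0)\inf\tilde b_1$ gives (6).

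The transforms of $\sigma_1^\eta,\sigma_2^\eta$ agree on $[-1+\eta,1-\eta]$. These measures thus have equal masses and first moments, so $\psi_\eta$ vanishes at $\pm\infty$. We have $K*\psi=0$. For $\eta<\frac12$ we also have $K*\psi_\eta=0$, since this function has zero second derivative and vanishes at infinity.

Let $\Phi=\frac12(|\cdot|-K*|\cdot|)$, which is continuous and vanishes at infinity. If $f$ is Lipschitz and $f''$ is a finite measure, then $f-K*f=\Phi*f''$. Hence
$$\|\psi-\psi_\eta\|_\infty\le\|\Phi\|_\infty\int(1-\chi(\eta v))\,d(\sigma_1+\sigma_2)(v)\to0.\qquad∎$$

**Lemma 8.** *In Lemma 7, $\inf b_1\le\kappa\sqrt\theta$.*

*Proof.* Complete each $\sigma_i^\eta$ to the law of a variable $Z_i$ by an atom at $0$. The two atoms have equal mass. Let $g_i(s)=\theta s+\mathbb E(Z_i-s)_+$, so that $g_1-g_2=\psi_\eta$. The slope bounds on $b_2$ give, almost everywhere,
$$g_2'(s)=\theta-\sigma_2^\eta((s,\infty))\ge b_2'(s)\quad(s>0),$$
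$$g_2'(s)=\theta-1+\sigma_2^\eta((-\infty,s])\le b_2'(s)\quad(s<0).$$
Thus $g_2-g_2(0)\ge b_2\ge0$, and
$$T_\theta(Z_1)-T_\theta(Z_2)\ge\inf(b_2+\psi_\eta)\ge\inf b_1-\|\psi-\psi_\eta\|_\infty .$$
The variables $(1-\eta)Z_i$ are matched, so the left side is at most $\kappa\sqrt\theta/(1-\eta)$. Let $\eta\to0$. ∎

**Lemma 9.** *In the setting above, suppose $m_l=m_{\mathcal P}$ for one index $l\in\{1,2\}$. For each $\gamma>0$, along a subsequence, there are indistinguishable $\mathcal Q_1,\mathcal Q_2$ such that the following hold with probability tending to one.*

- *$\mathcal Q_l$ is a $\gamma$-neighbor of $\mathcal P$.*
- *If $l=2$, then $\lambda_G(\mathcal Q_1)\ge\Lambda_G(m_1)-\gamma\sqrt\alpha$.*
- *If $l=1$, then $\lambda_G(\mathcal Q_2)\le\Lambda_G(m_2)+\gamma\sqrt\alpha$.*

*Proof.* If $\theta=0$ or $\sigma_1=\sigma_2=0$, then (5) or (6) gives $\Delta\le o(\sqrt\alpha)$, and we take $\mathcal Q_1=\mathcal Q_2=\mathcal P$. Otherwise let $M_\eta>0$ be the common mass of the $\sigma_i^\eta$.

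Write the weights of $\mathcal P$ as $u_0+2w_0s_j$. Then
$$\tilde b_l''=\frac{\beta u_0}G\sum_j\delta_{s_j}\to\sigma_l\quad\text{vaguely}.$$
We can select $n\sim M_\eta G/\theta$ passwords whose coordinates $s_j$ have empirical law converging to $\sigma_l^\eta/M_\eta$ in the Wasserstein distance $W_1$. To do so, select each password independently with probability given by a continuous compactly supported truncation of $\chi(\eta s_j)$. Fix a realization obeying the law of large numbers, and relax the truncation slowly along the sequence.

Let $Z_i$ be $1-2\eta$ times a variable with law $\sigma_i^\eta/M_\eta$. Apply Lemma 4, keeping the unselected passwords as background. The appended passwords have coordinates $Z_i'+Z_i'^2/(2w_0)$, whose empirical law converges in probability to the law of $Z_i$ in $W_1$.

The dilation by $1-2\eta$ costs at most $\int2\eta|v|\chi(\eta v)\,d\sigma_i$. This tends to zero with $\eta$ by dominated convergence. Equally many passwords were removed and appended. So, uniformly in $u=u_0+2w_0s\ge0$, the $i$th list satisfies
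$$\frac{w_0}2\big(r(u)-r_{\mathcal P}(u)\big)=\int(v-s)_+\,d(\sigma_i^\eta-\sigma_l^\eta)(v)+e_\eta. \tag{7}$$
The integral is $0$ or $\pm\psi_\eta(s)$. At $u=0$ this gives $r(0)=1+e_\eta/w_0$. For fixed $\eta$ the right side of (7) is bounded in probability, so $r(0)\to1$ and Lemma 4 applies. Since $1/w_0\asymp\sqrt\alpha$, equations (4) and (7) with $i=l$ prove the first claim.

If $l=1$, evaluate (4) at $u_0$. Since $\tilde b_1(0)\to\psi(0)$,
$$\lambda_G(\mathcal Q_2)\le B_1(u_0)-\frac2{w_0}\psi(0)+\frac{e_\eta}{w_0}=\Lambda_G(m_2)+\frac{e_\eta}{w_0}.$$

If $l=2$, then
$$\lambda_G(\mathcal Q_1)\ge\Lambda_G(m_2)+\frac2{w_0}\big(\inf(\tilde b_2+\psi)+e_\eta\big).$$
By (6), it remains to show $\liminf\inf(\tilde b_2+\psi)\ge\inf b_1$. On $[-A,A]$ this follows from uniform convergence. For $s>A$, convexity gives $\tilde b_2(s)\ge\tilde b_2(A)\to b_1(A)-\psi(A)$, and the case $s<-A$ is the same. Let $A\to\infty$ and use that $\psi$ vanishes at infinity. ∎

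## Appendix E. Proofs of Theorems 4 and 5

Suppose $\mathcal Q_1,\mathcal Q_2$ are indistinguishable, and that $\lambda_G(\mathcal Q_1)\ge y_1$ and $\lambda_G(\mathcal Q_2)\le y_2$ with probability tending to one. Under either sample law, a valid interval meets both $[y_1,\infty)$ and $(-\infty,y_2]$ with probability at least $1-2\delta-o(1)>0$. Hence, eventually,
$$\mathsf{opt}\ge y_1-y_2. \tag{8}$$

**Proof of Theorem 4.**

*Case $\alpha\to0$.* Apply (5), (6) and Lemma 8 to nearly extremal feasible pairs, along an arbitrary subsequence. This gives $\mathsf{wid}\le(\kappa+o(1))\sqrt\alpha$.

For the converse, fix a matched pair with all moments finite, and $\theta\in(0,1)$. The value $\theta=1$ contributes zero to $\kappa$. Subtract the common mean and divide both variables by some $\rho>1$; call the results $Z_1,Z_2$. Apply Lemma 4 with no background, $n=\lceil G/\theta\rceil$ and $w_0^2=4t^2N/n\sim4\theta/\alpha$.

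Expand $(w_0+Z_i')^2$ and use the law of large numbers. With errors in probability, the total weight is $nw_0^2(1+o(1/w_0))$. The $G$ largest weights sum to $Gw_0^2+2nw_0(T_\theta(Z_i)+o(1))$. Therefore
$$\lambda_G(\mathcal Q_i)=\frac Gn+\sqrt{\frac\alpha\theta}\,\big(T_\theta(Z_i)+o(1)\big).$$
Use (8), let $\rho\downarrow1$, and take the supremum over pairs and $\theta$. This gives $\mathsf{opt}\ge(\kappa-o(1))\sqrt\alpha$.

*Case $\alpha\to a\in(0,\infty)$.* Lemma 5 gives $\limsup\mathsf{wid}\le\Omega(a)$.

Conversely, every symmetric $\mu_1$ of mass at most one is the vague limit of the symmetric laws of some distributions $\mathcal P$. To construct them, approximate $\mu_1$ by finitely many atoms away from $0$, realize each atom by passwords of equal probability, and give the remaining probability to one password. Lemma 6 and (8) now give $\liminf\mathsf{opt}\ge\Omega(a)$.

Since $\mathsf{opt}$ is nonincreasing in $N$, the function $\Omega$ is nondecreasing. Given $a_j\to0$, the case just proved lets us choose $(N_j,G_j)$ with $G_j\to\infty$, $\alpha\sim a_j$ and $\mathsf{opt}=\Omega(a_j)+o(\sqrt{a_j})$. The first case then gives $\Omega(a_j)/\sqrt{a_j}\to\kappa>0$. So $\Omega$ is positive.

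*Case $\alpha\to\infty$.* Monotonicity in $N$ gives $\liminf\mathsf{opt}\ge\sup_a\Omega(a)$, and $\mathsf{wid}\le1$. It suffices to show $\sup_a\Omega(a)=1$.

Take an even Schwartz function $V$ whose transform is $1$ on $[-1,1]$. Let $\nu=\frac12(\delta_\eta+\delta_{-\eta})$ and $g=(\delta_0-\nu)*V$. Then $\int g=0$, and $e=\frac12\|g\|_1\to0$ as $\eta\to0$. The probability measures
$$\mu_1=\frac{\nu+g^+}{1+e},\qquad\mu_2=\frac{\delta_0+g^-}{1+e}$$
are symmetric and matched. We have $\Gamma_\beta(\mu_2)\le e$ for every $\beta$. Since $\mu_1$ has no atom at $0$, $\Gamma_\beta(\mu_1)\to1$ as $\beta\to\infty$.

*Uniform statements.* Every sequence with $G\to\infty$ has a subsequence in one of the three cases. This proves the limit of the ratio, and the order of growth for all $G$ beyond a constant depending on $\delta$.

For the remaining $G$, Theorem 3 gives the upper bound. For the lower bound, give one password probability $v\ge\frac12$ and divide the rest equally among $2G$ others. Then $\lambda_G$ has slope at least $\frac12$ in $v$. The choices $v=\frac12$ and $v=\frac12+c/\sqrt N$ give sample laws at Kullback–Leibler divergence $O(c^2)$. For small $c=c(\delta)$, their total variation distance is below $1-2\delta$. The argument for (8) gives $\mathsf{opt}\ge c/(2\sqrt N)$. ∎

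**Proof of Theorem 5.** Suppose the assertion for upper bounds fails. Take counterexamples with $G\to\infty$ and $\alpha\to a\in[0,1/\gamma]$. Choose profiles $m$ close to $m_{\mathcal P}$ with $\Lambda_G(m)\ge\overline\lambda_G(\mathcal P)-o(\sqrt\alpha)$.

Apply Lemmas 5 and 6 if $a>0$, and Lemma 9 if $a=0$, with a sufficiently small parameter in place of $\gamma$. Along a subsequence we obtain indistinguishable $\mathcal Q,\mathcal Q'$. With probability tending to one, $\mathcal Q'$ is a $\gamma$-neighbor of $\mathcal P$ and $\lambda_G(\mathcal Q)\ge\overline\lambda_G(\mathcal P)-\gamma\sqrt\alpha$.

By validity, $U'\ge\overline\lambda_G(\mathcal P)-\gamma\sqrt\alpha$ with probability at least $1-\delta-o(1)$ under $\mathcal Q$. The same then holds under $\mathcal Q'$. By averaging, it holds under some realization $\mathcal P'$ of $\mathcal Q'$ that is a $\gamma$-neighbor. This is a contradiction. For lower bounds, choose $m$ nearly attaining $\underline\lambda_G(\mathcal P)$ and use the case $l=1$ of Lemma 9. ∎

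## Appendix F. Proof of Lemma 3

We use the following classical fact [19], [20]. The infimum of $\sup_{w\in\mathbb R}\big||w|-F(w)\big|$, over entire $F$ of exponential type at most one, is Bernstein's constant $\mathsf b=0.28016\ldots$.

**Lower Bound.** For $\varphi\in\mathcal S$, the function $K*|\cdot|+2\varphi$ is entire of type at most one. So the function $\Phi$ of Lemma 7 has uniform distance at least $\mathsf b/2$ from $\mathcal S$. Hahn–Banach gives a signed measure $\sigma$ of norm at most $2$ that annihilates $\mathcal S$ and satisfies $\int\Phi\,d\sigma\ge\mathsf b$. As $\Phi$ is even, we may take $\sigma$ symmetric. Its positive and negative parts are matched and have mass at most one.

Multiply these parts by $\chi(\eta\,\cdot)$, and complete them by atoms at $0$ to the laws of symmetric variables $Z_1,Z_2$. Symmetry gives $T_{1/2}(Z_i)=\mathbb E(Z_i)_+$. As in Lemma 7,
$$T_{1/2}(Z_1)-T_{1/2}(Z_2)=\int\Phi(v)\chi(\eta v)\,d\sigma(v)\to\int\Phi\,d\sigma .$$
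The variables $(1-\eta)Z_i$ are matched. Hence $\kappa\ge\sqrt2\,\mathsf b>0.39$.

**Upper Bound.** Let $Z_1,Z_2$ be matched with all moments finite, and put $D=T_\theta(Z_1)-T_\theta(Z_2)$. Suppose $F$ has type at most one and stays within a bounded distance of $|w|$ on $\mathbb R$. By the Paley–Wiener theorem, $F(c\,\cdot)$ has spectrum inside $(-1,1)$ for $0<c<1$. Letting $c\uparrow1$ shows that $\mathbb EF(Z_1-s)=\mathbb EF(Z_2-s)$ for all $s$. The means also agree, so
$$\mathbb E(Z_1-s)_+-\mathbb E(Z_2-s)_+\le\mathsf b\quad\text{for all }s,$$
and therefore $D\le\mathsf b$.

Next let $g(v)=\cos^2(\pi v)\mathbf 1\{|v|\le\frac12\}$. Let $Y$ be independent of the $Z_i$, with density proportional to $|\hat g|^2$. It is symmetric, its characteristic function is supported in $[-1,1]$, and
$$\mathbb EY^4=\|g''\|_2^2/\|g\|_2^2=16\pi^4/3 .$$
Thus $Z_1+Y$ and $Z_2+Y$ have the same law. Jensen's inequality and subadditivity of $T_\theta$ give
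$$T_\theta(Z_1)\le T_\theta(Z_2+Y)\le T_\theta(Z_2)+T_\theta(Y).$$
By Hölder's inequality, $D\le\theta^{3/4}(\mathbb EY_+^4)^{1/4}=\pi(8/3)^{1/4}\theta^{3/4}$. Combining the two bounds on $D$,
$$D\le\mathsf b^{1/3}\big(\pi(8/3)^{1/4}\big)^{2/3}\sqrt\theta<1.654\sqrt\theta .\qquad∎$$
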